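\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\TCH}{\mathrm{TCH}_\lambda}
\newcommand{\STCH}{\mathrm{STCH}^\mu_\lambda}
\newcommand{\Plan}{\mathtt{Plan}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimism as Exact Planning: A Short Proof for\\ Multi-Objective Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Qiu, Zhang, Yang, Lyu and Zhang (2024). The theorem says that their algorithm \texttt{TchRL} minimizes the Tchebycheff scalarization of an unknown multi-objective Markov decision process up to error $\tilde\cO(\sqrt{H^4S^2A/T})$ in $T$ rounds. We keep the algorithm, its bonuses and its step size unchanged. We read each optimistic computation as exact planning in the true environment with slightly larger rewards. The theorem then follows from two one-sided inequalities, with no min-max-max reformulation, value difference lemma or mirror ascent analysis. The same argument covers their preference-free algorithm and lowers its exploration complexity from $\tilde\cO(H^6S^2A/\varepsilon^2)$ to $\tilde\cO(H^4S^2A/\varepsilon^2)$. Lastly, replacing one lemma extends it to smooth Tchebycheff scalarization.
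\end{abstract}

\section{Introduction}

In multi-objective reinforcement learning (MORL), one policy is judged by several reward functions, and the learner must choose a trade-off among them. Tchebycheff scalarization scores a policy by its largest weighted shortfall from the best value of each objective. As the weights vary, its minimizers reach every Pareto optimal policy. Qiu et al.\ \cite{qiu} showed that this target can be learned efficiently in an unknown tabular environment.

Their algorithm learns three things at once: the best value of each objective, a weight vector on the objectives, and a policy. Their proof tracks these separately. It rewrites the target as a min-max-max problem, splits the error into three terms, and bounds the terms with nine lemmas. This leads to the following question:
\begin{center}
\emph{Can the same guarantee, for the same algorithm,\\ be read directly from the Bellman equations?}
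\end{center}
The apparent obstacle is that the algorithm clips each objective separately but acts greedily on a changing weighted sum. Its estimate for one objective therefore need not exceed that objective's value under the target policy. The obstacle disappears once estimation error, bonus and clipping are all absorbed into the rewards.

\medskip
\noindent\textbf{Contribution.}
\begin{itemize}
\item We prove the guarantee for \texttt{TchRL} at full strength, with an explicit constant and with no smallness condition on the regularizer (Theorem~\ref{thm:main}). The entire proof is Appendix~\ref{app:main}. It uses four short lemmas and quotes only Hoeffding's inequalities and the Bellman equations. Table~\ref{tab} lists the steps that are removed.
\item We obtain the same rate for the preference-free algorithm of \cite{qiu} under its first exploration option, saving a factor $H^2$ in exploration (Theorem~\ref{thm:pf}). Under the second option we correct the dependence on the number of objectives (Remark~\ref{rem:II}).
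\item We extend both results to smooth Tchebycheff scalarization (Theorem~\ref{thm:smooth}). Neither extension is needed for the main theorem.
\end{itemize}

\noindent\textbf{Related Work.}
The algorithms and the main theorem are due to \cite{qiu}, whose proof is the only earlier one we know. A recent extension to safe MORL \cite{li} retains the min-max-max form and the three-term decomposition. Other later work treats Tchebycheff scalarization outside RL \cite{liu}, or linear scalarization with a generative model \cite{wang}.

Our tools are known, and our contribution is the way they are combined. Playing exponential weights against a best response, with its potential function analysis, goes back to Freund and Schapire \cite{fs}. Games of this kind are used for MDPs in \cite{syed,miryoosefi,yu,zahavy}. The closest in outline are Yu et al.\ \cite{yu} and Zahavy et al.\ \cite{zahavy}, who pair a no-regret weight player with an optimistic policy player. Their target function is given, whereas here it contains unknown optimal values.

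Reading an estimated $Q$-function as the exact one for perturbed rewards is the ``induced MDP'' device, used for pessimistic critics in \cite{zanette,xie}. The perturbation is the surplus of \cite{simchowitz} and, up to sign, the model prediction error of \cite{cai,qiu}. Our union bound over vertices follows \cite{weissman}, and the count of visits follows \cite{jaksch,azar}. In the preference-free case we bound evaluation errors by a clipped exploration value, an idea from reward-free RL \cite{kaufmann,huang}. Other reward-free algorithms have better horizon dependence \cite{menard}; our improvement concerns the algorithm of \cite{qiu}.

\medskip
\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$ and $x\vee y=\max\{x,y\}$. The probability simplex in $\mathbb R^m$ is $\Delta_m$, and $\odot$ is the entrywise product. The \emph{spread} of a vector is its largest entry minus its smallest.

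\section{Problem Formulation}

\textbf{Multi-Objective Markov Decision Process.}
There are $S$ states, $A$ actions and $m$ objectives. An episode has $H$ steps and starts at a fixed state $s_1$. Suppose action $a$ is taken in state $s$ at step $h$. Conditionally on the past, the next state has law $P_h(\cdot\mid s,a)$, and the $i$-th observed reward lies in $[0,1]$ and has mean $r_{i,h}(s,a)$. Both $P$ and $r$ are unknown. We write $P_hf(s,a)=\sum_{s'}P_h(s'\mid s,a)f(s')$.

\medskip
\noindent\textbf{Value Function.}
For a stochastic policy $\pi$ and any real reward function $c=(c_h)_{h\in[H]}$, let
\[
J(\pi;c)=\EE_\pi\sum_{h=1}^H c_h(s_h,a_h),\qquad J_i(\pi)=J(\pi;r_i),\qquad J_i^*=\max_\pi J_i(\pi).
\]
The expectation is always under the true transitions. The \emph{mixture} of $\pi^1,\dots,\pi^n$ follows one of them, drawn uniformly, for the whole episode. Its values are the averages of theirs.

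\medskip
\noindent\textbf{Tchebycheff Scalarization.}
For a preference $\lambda\in\Delta_m$ and a regularizer $\iota>0$, put
\[
\ell_i(\pi)=\lambda_i\big(J_i^*+\iota-J_i(\pi)\big),\qquad \TCH(\pi)=\max_{i\in[m]}\ell_i(\pi).
\]
Throughout, $T$ is the number of rounds, $\delta\in(0,1)$, and
\[
L=\log(8mSAHT/\delta),\qquad \varepsilon_T=\sqrt{H^4S^2AL/T}.
\]

\section{MORL via Tchebycheff Scalarization}\label{sec:main}

\textbf{Algorithm.}
We restate \texttt{TchRL} \cite[Algorithm 1]{qiu}. A dataset $\cD$ of episodes gives visit counts $N_h(s,a)$, empirical mean rewards $\hat r_{i,h}$ and empirical transitions $\hat P_h$. Both estimates are zero at unvisited pairs. The bonuses are
\[
\Phi_h=H\min\Big\{1,\sqrt{\tfrac{2SL}{N_h\vee1}}\Big\},\qquad
\Psi_h=\min\Big\{1,\sqrt{\tfrac{2L}{N_h\vee1}}\Big\}\le\Phi_h.
\]
For weights $u\in[0,\infty)^m$, the routine $\Plan(\cD,u)$ starts from $V_{i,H+1}=0$ and computes, for $h=H,\dots,1$,
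\begin{equation}\label{eq:plan}
\begin{gathered}
Q_{i,h}=\min\big\{H-h+1,\ \hat r_{i,h}+\hat P_hV_{i,h+1}+\Phi_h+\Psi_h\big\},\\
\pi_h(s)\in\operatorname*{argmax}_a\sum_i u_iQ_{i,h}(s,a),\qquad V_{i,h}(s)=Q_{i,h}(s,\pi_h(s)).
\end{gathered}
\end{equation}
Ties are broken arbitrarily. It returns $\pi$ and the estimates $v_i=V_{i,1}(s_1)$. We write $\Plan_i(\cD)$ for the same routine run on objective $i$ alone, with weight $1$.

\texttt{TchRL} starts with $m+1$ empty datasets $\cD,\cD_1,\dots,\cD_m$, the uniform vector $w^0\in\Delta_m$, and $g^0=\iota\lambda$. Round $t\in[T]$ has four steps.
\begin{enumerate}
\item Define $w^t\in\Delta_m$ by $w_i^t\propto w_i^{t-1}\exp(\eta g_i^{t-1})$.
\item Compute $(\pi^t,v^t)=\Plan(\cD,w^t\odot\lambda)$, and $(\nu_i^t,\tilde v_i^t)=\Plan_i(\cD_i)$ for each $i$.
\item Set $g_i^t=\lambda_i(\tilde v_i^t+\iota-v_i^t)$ for each $i$.
\item Add an episode of $\pi^t$ to $\cD$, and an episode of $\nu_i^t$ to $\cD_i$ for each $i$.
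\end{enumerate}
The output $\hat\pi$ is the mixture of $\pi^1,\dots,\pi^T$.

\medskip
\noindent\textbf{Theoretical Result.}
\begin{theorem}[Guarantee for \texttt{TchRL}]\label{thm:main}
Let $\lambda\in\Delta_m$, $\iota>0$ and $\eta=\sqrt{\log m/(H^2T)}$. With probability at least $1-\delta$,
\[
\TCH(\hat\pi)-\min_\pi\TCH(\pi)\le32\,\varepsilon_T.
\]
\end{theorem}

This is the bound $\cO(\sqrt{H^4S^2A\varrho/T})$ of \cite[Section 5]{qiu}, where $\varrho=\log(mSAHT/\delta)$. Indeed, $L\le4\varrho$ if $A\ge2$, and the error is zero if $A=1$.

\begin{remark}
The proof in \cite{qiu} uses $\iota\le1$ and treats $w^1$ as uniform, although the algorithm gives $w_i^1\propto e^{\eta\iota\lambda_i}$. We use the actual initialization, which turns out to remove any need to bound $\iota$.
\end{remark}

\section{Preference-Free MORL via Tchebycheff Scalarization}\label{sec:pf}

\textbf{Algorithm.}
\texttt{PF-TchRL} \cite[Algorithms 2 and 3]{qiu} first explores for $T$ episodes without a preference. Let a superscript $t$ mark quantities computed from the first $t-1$ episodes. Episode $t$ follows a greedy policy $\bar\pi^t$ for
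\[
\bar Q_h^t=\min\big\{H-h+1,\ \bar r_h^t+\hat P_h^t\bar V_{h+1}^t+\Phi_h^t\big\},\qquad
\bar V_h^t(s)=\max_a\bar Q_h^t(s,a),\qquad \bar V_{H+1}^t=0.
\]
The exploration reward is $\bar r=\max\{\Phi/H,\Psi\}$ under option [I], and $\bar r=\Phi/H+m\Psi$ under option [II].

Given $\lambda$, the planning stage runs steps 1--3 of \texttt{TchRL} for $K$ rounds. Every call uses the final exploration dataset, and $w^1$ is uniform. The output $\hat\pi$ is the mixture of $\pi^1,\dots,\pi^K$. As in \cite{qiu}, we take $\iota\le1$ in this section and the next.

\medskip
\noindent\textbf{Theoretical Result.}
Put $\kappa=1$ under option [I] and $\kappa=1+m/(H\sqrt S)$ under option [II].

\begin{theorem}[Guarantee for \texttt{PF-TchRL}]\label{thm:pf}
Let $\eta=\sqrt{\log m/(H^2K)}$. With probability at least $1-\delta$, simultaneously for all $\lambda\in\Delta_m$,
\[
\TCH(\hat\pi)-\min_\pi\TCH(\pi)\le2H\sqrt{\log m/K}+120\,\kappa\,\varepsilon_T.
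\]
\end{theorem}

Under option [I], this replaces the $H^6$ of \cite[Section 6]{qiu} by $H^4$. So $\tilde\cO(H^4S^2A/\varepsilon^2)$ episodes serve all preferences.

\begin{remark}[The Second Option]\label{rem:II}
Under option [II], our last term has order $\sqrt{(H^2S+m^2)H^2SA\varrho/T}$, while \cite{qiu} states $\sqrt{(H^2S+m)H^4SA\varrho/T}$. Ours implies theirs when $m\le H^2\sqrt S$. For large $m$ the stated bound can fail.

Take $H=S=1$, $\lambda=(1,0,\dots,0)$ and $T=K=m^2$, with $\delta$ fixed. Let two actions pay $1/2$ and $0$ on every objective, and break ties toward the first. During exploration $m\Psi\ge1$, so both values of $\bar Q$ are always $1$ and the second action is never tried. In planning, that action has estimate $1$, and the first has estimate $1/2+2\sqrt{2L}/m<1$ for large $m$. The error is therefore $1/2$, while the stated bound is $\cO(\sqrt{\log m/m})$.
\end{remark}

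\section{Extension to Smooth Tchebycheff Scalarization}\label{sec:smooth}

For $\mu>0$, let $F_\mu(x)=\mu\log\sum_ie^{x_i/\mu}$. The smooth target of \cite{lin,qiu} is $\STCH(\pi)=F_\mu(\ell(\pi))$.

\medskip
\noindent\textbf{Algorithm.}
\texttt{STchRL} and \texttt{PF-STchRL} \cite[Section 7]{qiu} change only the weight update. The vector $w^1$ is uniform, and for $t\ge1$,
\begin{equation}\label{eq:smooth}
\tilde w_i^t=(1-t^{-2})w_i^t+t^{-2}/m,\qquad
w_i^{t+1}\propto(\tilde w_i^t)^{1-1/t}\exp\big(g_i^t/(\mu t)\big).
\end{equation}

\noindent\textbf{Theoretical Result.}
Put $\rho_n=\big(2H+\mu\log(mn^2)+4\mu\big)^2(1+\log n)/(8\mu n)$.

\begin{theorem}[Guarantees for \texttt{STchRL} and \texttt{PF-STchRL}]\label{thm:smooth}
For each algorithm, with probability at least $1-\delta$,
\[
\STCH(\hat\pi)-\min_\pi\STCH(\pi)\le
\begin{cases}
\rho_T+30\,\varepsilon_T&\text{for \texttt{STchRL}},\\
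\rho_K+120\,\kappa\,\varepsilon_T&\text{for \texttt{PF-STchRL}, for all $\lambda$ at once}.
\end{cases}
\]
\end{theorem}

For $n\ge2$ we have $\rho_n=\cO\big(H^2\log n/(\mu n)+\mu\log^3(mn)/n\big)$, which matches the corresponding term in \cite{qiu}.

\section{Theoretical Analysis}

\subsection{Proof Sketch of Theorem \ref{thm:main}}

Define $r'_{i,h}=Q_{i,h}-P_hV_{i,h+1}$. With these rewards, \eqref{eq:plan} is exact dynamic programming in the true environment. One concentration bound gives $r_i\le r_i'\le r_i+3\Phi$. For any comparison policy $\pi$, it follows that
\[
\ell_i(\pi^t)\le g_i^t+\text{error},\qquad \ip{w^t}{g^t}\le\TCH(\pi)+\text{error}.
\]
Each error is bounded by expected bonuses, whose average is $\cO(\varepsilon_T)$ however the policies are chosen. Exponential weights link the two inequalities: the largest entry of the average of $g^t$ barely exceeds the average of $\ip{w^t}{g^t}$.

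\begin{table}[ht]
\centering\small
\begin{tabular}{p{2cm}p{7cm}p{5.6cm}}
\toprule
Step & Proof in \cite[Appendices C and F]{qiu} & Proof here\\
\midrule
Confidence & Separate reward and transition bounds, a covering argument, and a lemma combining them & One scalar bound (Lemma~\ref{lem:acc})\\[3pt]
Planning & A value difference lemma, an optimism lemma and a recursion along trajectories, each in two versions & One substitution (Lemma~\ref{lem:exact})\\[3pt]
Bonuses & A count of visits and $2m$ stepwise martingales of value differences & A count of visits and one martingale per dataset, free of values (Lemma~\ref{lem:bonus})\\[3pt]
Weights & A quoted three-point inequality for the KL divergence, and Pinsker's inequality & One ratio of potentials (Lemma~\ref{lem:hedge})\\[3pt]
Assembly & A min-max-max reformulation and three error terms, each split again & Inequalities \eqref{eq:one} and \eqref{eq:two}\\
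\bottomrule
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm:main}.}\label{tab}
\end{table}

\subsection{Proof Sketch of Theorems \ref{thm:pf} and \ref{thm:smooth}}

The same two inequalities hold in the preference-free case. The analysis in \cite{qiu} bounds the errors through the exploration reward $\Phi/H$, which costs a factor $H$. However, $\bar Q$ also contains the full bonus $\Phi$, and an evaluation error never exceeds the clipping level. An induction therefore bounds every error by $4\bar V_1^t(s_1)$. For the smooth target, only the lemma on the weights changes.

\section{Conclusion}

The guarantee for \texttt{TchRL} follows from exact planning with enlarged rewards, a count of visits and an exponential potential. The same proof covers the smooth and preference-free variants. It also shows that, under option [I], the extra factor $H^2$ in the earlier preference-free bound came from the analysis rather than the algorithm.

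\appendix

\section{Proofs for Section \ref{sec:main}}\label{app:main}

The two textbook facts we use are stated in Appendix~\ref{app:facts}.

\subsection{Lemmas for Theorem \ref{thm:main}}

A \emph{stream} is a dataset that starts empty and receives $T$ episodes, each played by a policy chosen from past observations. A dataset is \emph{accurate} for objective $i$ if, at every state-action pair,
\begin{equation}\label{eq:acc}
\big|(\hat r_{i,h}+\hat P_hf)-(r_{i,h}+P_hf)\big|\le\Phi_h
\qquad\text{for all }h\in[H],\ f\in[0,H-h]^S.
\end{equation}

\begin{lemma}[Concentration]\label{lem:acc}
Fix a stream and an objective $i$. With probability at least $1-\delta/(4m)$, the stream is accurate for $i$ at all times.
\end{lemma}
\begin{proof}
Both bracketed terms in \eqref{eq:acc} lie in $[0,H]$. So a violation requires $N_h(s,a)=n\in[T]$ and $\Phi_h(s,a)=H\sqrt{2SL/n}$. Their difference is affine in $f$, so it suffices to check $f\in\{0,H-h\}^S$.

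Fix $h,s,a,n,f$. At the $j$-th visit to $(h,s,a)$, let $\xi_j$ be the observed reward plus $f(\text{next state})$, minus $(r_{i,h}+P_hf)(s,a)$. Set $\xi_j=0$ if there is no such visit. These are martingale differences in a fixed interval of length $H$. A violation forces $|\xi_1+\dots+\xi_n|>H\sqrt{2SLn}$, which has probability at most $2e^{-4SL}$. The union bound gives $2^SSAHT\cdot2e^{-4SL}\le2SAHTe^{-L}=\delta/(4m)$.
\end{proof}

\begin{lemma}[Exact Planning]\label{lem:exact}
Let $(\pi,v)=\Plan(\cD,u)$, where $\cD$ is accurate for the objectives in the call. Then $V_i$ is the true value function of $\pi$ for a reward $r_i'$ with $r_i\le r_i'\le r_i+3\Phi$. Moreover, for every $i$ and every policy $\pi'$,
\[
\textup{(a)}\quad 0\le v_i-J_i(\pi)\le3J(\pi;\Phi),\qquad\qquad
\textup{(b)}\quad \sum_iu_iv_i\ge\sum_iu_iJ_i(\pi').
\]
\end{lemma}
\begin{proof}
Put $r'_{i,h}=Q_{i,h}-P_hV_{i,h+1}$. Since $0\le V_{i,h+1}\le H-h$ and \eqref{eq:acc} holds, both arguments of the minimum in \eqref{eq:plan} are at least $r_{i,h}+P_hV_{i,h+1}$. The second exceeds it by at most $2\Phi_h+\Psi_h\le3\Phi_h$. Hence $r_i\le r_i'\le r_i+3\Phi$.

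By the definition of $r_i'$, the pair $(Q_i,V_i)$ solves the Bellman equations of $\pi$ for $r_i'$. So $v_i=J(\pi;r_i')$, which gives (a). Since $\pi$ is greedy, $(\sum_iu_iQ_i,\sum_iu_iV_i)$ solves the optimality equations for $\sum_iu_ir_i'$. So $\sum_iu_iv_i\ge\sum_iu_iJ(\pi';r_i')$, which gives (b).
\end{proof}

\begin{lemma}[Bonuses]\label{lem:bonus}
Fix a stream. Let $\pi^t$ be its $t$-th policy and $\Phi^t$ its bonus before episode $t$. With probability at least $1-\delta/(8m)$, we have $\frac1T\sum_tJ(\pi^t;\Phi^t)\le5\varepsilon_T$.
\end{lemma}
\begin{proof}
Let $X_t=\sum_h\Phi_h^t(s_h^t,a_h^t)$ be the bonus collected in episode $t$, and let $N_h$ denote the final counts. Telescoping $(n\vee1)^{-1/2}\le(1+\sqrt2)(\sqrt{n+1}-\sqrt n)$ and applying Cauchy--Schwarz gives
\[
\sum_tX_t\le(1+\sqrt2)H\sqrt{2SL}\sum_{h,s,a}\sqrt{N_h(s,a)}\le(2+\sqrt2)\,T\varepsilon_T.
\]
The variables $J(\pi^t;\Phi^t)-X_t$ are martingale differences in $[-H^2,H^2]$. Their sum is at most $H^2\sqrt{2TL}\le\sqrt2\,T\varepsilon_T$, except with probability $e^{-L}\le\delta/(8m)$. Finally, $2+2\sqrt2<5$.
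\end{proof}

\begin{lemma}[Weights]\label{lem:hedge}
Let $b,g^1,\dots,g^n\in\mathbb R^m$, where each $g^t-b$ has spread at most $2H$. Let $\eta=\sqrt{\log m/(H^2n)}$, and define $w^t\in\Delta_m$ by $w_i^t\propto\exp(\eta b_i+\eta\sum_{\tau=1}^{t-1}g_i^\tau)$. Then
\[
\max_i\frac1n\sum_tg_i^t\le\frac1n\sum_t\ip{w^t}{g^t}+2H\sqrt{\log m/n}.
\]
\end{lemma}
\begin{proof}
The case $m=1$ is trivial. Otherwise put $W_t=\sum_i\exp(\eta\sum_{\tau=1}^tg_i^\tau)$, so $W_0=m$. Hoeffding's lemma in the numerator and Jensen's inequality in the denominator give
\[
\frac{W_t}{W_{t-1}}=\frac{\sum_iw_i^te^{\eta(g_i^t-b_i)}}{\sum_iw_i^te^{-\eta b_i}}
\le\exp\big(\eta\ip{w^t}{g^t}+\eta^2H^2/2\big).
\]
Thus $\eta\max_i\sum_tg_i^t\le\log W_n\le\eta\sum_t\ip{w^t}{g^t}+\frac32\log m$. Divide by $\eta n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Apply Lemma~\ref{lem:acc} to the $2m$ pairs $(\cD,i)$ and $(\cD_i,i)$, and Lemma~\ref{lem:bonus} to the $m+1$ streams. With probability at least $1-\delta$ all their conclusions hold, and we work on this event. Define
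\[
x_t=\max_i\big(v_i^t-J_i(\pi^t)\big),\qquad y_t=\sum_i\lambda_i(\tilde v_i^t-J_i^*),
\]
and let $\bar x,\bar y,\bar g$ be the averages of $x_t,y_t,g^t$ over the rounds. Lemmas~\ref{lem:exact}(a) and~\ref{lem:bonus} give $x_t\ge0$ and $\bar x\le15\varepsilon_T$. Applied to the streams $\cD_i$, they also give $\bar y\le15\varepsilon_T$, because $J_i^*\ge J_i(\nu_i^t)$ and $\sum_i\lambda_i=1$.

Let $\pi$ be any policy. Lemma~\ref{lem:exact}(b) gives $\tilde v_i^t\ge J_i^*$ and $\sum_iw_i^t\lambda_iv_i^t\ge\sum_iw_i^t\lambda_iJ_i(\pi)$. By the definitions of $\ell$ and $g^t$,
\begin{align}
\ell_i(\pi^t)-g_i^t&\le\lambda_i\big(v_i^t-J_i(\pi^t)\big)\le x_t\quad\text{for all }i,\label{eq:one}\\
\ip{w^t}{g^t-\ell(\pi)}&\le\sum_iw_i^t\lambda_i(\tilde v_i^t-J_i^*)\le y_t.\label{eq:two}
\end{align}
The entries of $g^t-\iota\lambda$ lie in $[-H,H]$, so Lemma~\ref{lem:hedge} applies with $b=g^0=\iota\lambda$. Using \eqref{eq:one}, that lemma and \eqref{eq:two} in turn,
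\begin{equation}\label{eq:chain}
\begin{aligned}
\TCH(\hat\pi)\le\max_i\bar g_i+\bar x
&\le\frac1T\sum_t\ip{w^t}{g^t}+2H\sqrt{\log m/T}+\bar x\\
&\le\TCH(\pi)+2H\sqrt{\log m/T}+\bar x+\bar y.
\end{aligned}
\end{equation}
The last three terms sum to at most $(2+15+15)\varepsilon_T$.
\end{proof}

\section{Proofs for Section \ref{sec:pf}}

\subsection{Lemma for Theorem \ref{thm:pf}}

\begin{lemma}\label{lem:pf}
With probability at least $1-\delta$, the final dataset is accurate for all objectives, and every output $(\pi,v)$ of $\Plan$ or $\Plan_i$ on it satisfies $v_i-J_i(\pi)\le60\kappa\varepsilon_T$ for each objective $i$ in the call.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:bonus} to the exploration stream. Apply Lemma~\ref{lem:acc} to its $m$ objectives and to one extra objective with reward zero. All conclusions hold with probability at least $1-\delta$. The extra objective gives $|(\hat P_h^t-P_h)f|\le\Phi_h^t$ for all $f\in[0,H-h]^S$.

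Fix a call, an objective $i$ and $t\in[T]$. Let $E_h$ be the true value function of $\pi$ for the reward $r_i'-r_i$ of Lemma~\ref{lem:exact}. Then $0\le E_h\le V_{i,h}\le H-h+1$ and $E_1(s_1)=v_i-J_i(\pi)$. We show $E_h\le4\bar V_h^t$ by backward induction, both sides being zero at $h=H+1$. Bonuses decrease as data arrive, so at $(s,\pi_h(s))$,
\[
E_h(s)\le3\Phi_h^t+P_hE_{h+1}\le4\Phi_h^t+\hat P_h^tE_{h+1}\le4\big(\Phi_h^t+\hat P_h^t\bar V_{h+1}^t\big).
\]
Together with $E_h\le H-h+1$ and $\bar r\ge0$, this gives $E_h(s)\le4\bar Q_h^t(s,\pi_h(s))\le4\bar V_h^t(s)$.

Next, $\bar V^t$ is the true value function of $\bar\pi^t$ for the reward
\[
\bar Q_h^t-P_h\bar V_{h+1}^t\le\min\{H,\ \bar r_h^t+2\Phi_h^t\}\le3\kappa\Phi_h^t.
\]
The last step is clear where $\Phi_h^t=H$. Elsewhere $\Psi_h^t=\Phi_h^t/(H\sqrt S)$, so $\bar r_h^t\le\kappa\Phi_h^t$. Hence $v_i-J_i(\pi)\le12\kappa J(\bar\pi^t;\Phi^t)$ for every $t$. Average over $t$ and use Lemma~\ref{lem:bonus}.
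\end{proof}

\subsection{Proof of Theorem \ref{thm:pf}}

\begin{proof}
Work on the event of Lemma~\ref{lem:pf}, which does not depend on $\lambda$. In each planning round, \eqref{eq:one} and \eqref{eq:two} hold as before, now with $x_t,y_t\le60\kappa\varepsilon_T$. Since $\iota\le1$, for $i\ne j$ we have
\begin{equation}\label{eq:spread}
g_i^t-g_j^t\le(\lambda_i+\lambda_j)H+\iota\le2H.
\end{equation}
So Lemma~\ref{lem:hedge} applies with $b=0$, and \eqref{eq:chain} with $K$ rounds proves the theorem.
\end{proof}

\section{Proofs for Section \ref{sec:smooth}}

\subsection{Lemma for Theorem \ref{thm:smooth}}

Write $\Ent(w)=-\sum_iw_i\log w_i$.

\begin{lemma}\label{lem:smooth}
Let $g^1,\dots,g^n$ have spread at most $2H$ and average $\bar g$. Define $w^t$ by \eqref{eq:smooth}, and put $c_t=\ip{w^t}{g^t}+\mu\Ent(w^t)$. Then $F_\mu(\bar g)\le\frac1n\sum_tc_t+\rho_n$.
\end{lemma}
\begin{proof}
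We have $\log\tilde w_i^t\ge\log w_i^t-2/t^2$. For $t=1$ this holds because $\tilde w^1=w^1$, and for $t\ge2$ because $\log(1-t^{-2})\ge-2/t^2$.

Put $z_i=g_i^t-\mu\log\tilde w_i^t$. Since $\tilde w_i^t\ge1/(mn^2)$, the vector $z$ has spread at most $R=2H+\mu\log(mn^2)$. The update reads $w_i^{t+1}=\tilde w_i^te^{z_i/(\mu t)}/Z$, with normalizer $Z$. By Hoeffding's lemma,
\[
\mu t\log Z\le\ip{\tilde w^t}{z}+\frac{R^2}{8\mu t}
\le\ip{w^t}{z}+\frac R{t^2}+\frac{R^2}{8\mu t}
\le c_t+\frac{2\mu+R}{t^2}+\frac{R^2}{8\mu t}.
\]
Taking logarithms in the update therefore gives
\begin{align*}
g_i^t&=\mu t\log w_i^{t+1}-\mu(t-1)\log\tilde w_i^t+\mu t\log Z\\
&\le\mu t\log w_i^{t+1}-\mu(t-1)\log w_i^t+c_t+\frac{(R+4\mu)^2}{8\mu t}.
\end{align*}
This telescopes to $\bar g_i\le\mu\log w_i^{n+1}+\frac1n\sum_tc_t+\rho_n$. Apply $F_\mu$ and use $\sum_iw_i^{n+1}=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}

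\begin{proof}
Neither \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:spread} nor the bounds on $\bar x,\bar y$ used the rule for choosing $w^t$, so all remain valid. The function $F_\mu$ is increasing, and adding a constant to every entry adds that constant to its value. Jensen's inequality gives $\ip wx+\mu\Ent(w)\le F_\mu(x)$ for $w\in\Delta_m$. With $n=T$ or $n=K$, Lemma~\ref{lem:smooth} then gives, for any policy $\pi$,
\[
\STCH(\hat\pi)\le F_\mu(\bar g)+\bar x\le\frac1n\sum_tc_t+\rho_n+\bar x\le\STCH(\pi)+\rho_n+\bar x+\bar y.
\]
Finally, $\bar x+\bar y$ is at most $30\varepsilon_T$ online and $120\kappa\varepsilon_T$ in the preference-free case.
\end{proof}

\section{Other Supporting Lemmas}\label{app:facts}

\begin{lemma}[Hoeffding \cite{hoeffding}]
If $Y$ takes values in an interval of length $c$, then $\log\EE e^{\theta Y}\le\theta\EE Y+\theta^2c^2/8$ for all real $\theta$. Consequently, martingale differences $\xi_1,\dots,\xi_n$ in a fixed interval of length $c$ satisfy $\Pr(\sum_j\xi_j\ge x)\le e^{-2x^2/(nc^2)}$ for all $x>0$.
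\end{lemma}

\begin{lemma}[Bellman Equations {\cite[Chapter 4]{puterman}}]
Let $c$ be a real reward function, and suppose $V_{H+1}=0$ and $Q_h=c_h+P_hV_{h+1}$ for all $h$. If $V_h(s)=Q_h(s,\pi_h(s))$ for all $h,s$, then $V$ is the value function of $\pi$ for $c$. If $V_h(s)=\max_aQ_h(s,a)$ for all $h,s$, then $V_1(s_1)\ge J(\pi';c)$ for every policy $\pi'$.
\end{lemma}

\end{document}
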